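# A Short Convergence Proof for Byzantine-Resilient Decentralized Resource Allocation

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Wang, Liu and Ling for BREDA, a decentralized resource allocation algorithm that filters Byzantine messages by coordinate-wise trimmed mean (CTM). As in that theorem, the costs are smooth and convex, the constraint sets are compact and convex, the regularization is sufficiently strong, and the step size is small, first constant and then summable. The original proof represents CTM by stochastic matrices and relies on the geometric convergence of their products. We replace this machinery by one observation: CTM does not increase the largest absolute average of the tracking error over large sets of honest agents. No connectivity is needed. It suffices that each honest agent, trimming $b$ values on each side, has at least $2b$ neighbors, at most $b$ of them Byzantine. Our constants are explicit and no larger than the original ones, except for the coefficient of the initial disagreement, whose original value we show to be too small in general.

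*Index Terms*—Resource allocation, decentralized network, Byzantine-resilience, trimmed mean.

## I. INTRODUCTION

In decentralized resource allocation, agents share a limited supply while exchanging messages only with their neighbors. Some agents may be Byzantine, meaning that their messages are arbitrary. Wang, Liu and Ling [1] introduced BREDA for this setting. Their main result, [1, Theorem 2], bounds the distance from the honest iterates to the saddle point of a regularized Lagrangian function. This paper gives a simpler proof of that result.

### A. Related Works

*Resource Allocation Algorithms:* Regularized projected primal-dual methods are analyzed in [2], and Byzantine-resilient versions with a central coordinator in [3]. BREDA removes the coordinator by tracking the average demand with dynamic average consensus [4], in which CTM replaces linear averaging. The later works [5], [6] aggregate dual variables instead, so their theorems concern different algorithms. We know of no proof of [1, Theorem 2] other than the original one.

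*Analysis of Trimmed Mean:* The difficult part of [1] is the tracking error. There, CTM is written as multiplication by stochastic matrices, following [7], [8]. A lemma of [8] shows that products of these matrices converge geometrically, under a connectivity condition on all trimmed subgraphs. The tracker is then compared with an auxiliary sequence built from the limits, and a second lemma of [8] handles the resulting convolution with the step sizes.

Our argument draws on more elementary ideas. That trimming keeps the honest values within their previous range is the validity property of approximate Byzantine consensus; see [9]. That a trimmed mean lies between two averages of honest values appears in [10, Lemma 2 and the proof of Theorem 1]. It is used there, and in a related form in [11, Section 4.2], for dimension-free bounds on a single aggregation. Measuring data by the deviations of their large subset averages is the notion of resilience of [12]. The network parameter $P$ below is due to [8].

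### B. Our Contributions

C1) We use subset averages to define a seminorm of the tracking error that CTM cannot increase. The tracking bound then follows from the triangle inequality, without the matrix representation, the auxiliary sequence or either lemma of [8]. The rest of the proof is the standard perturbed projection argument, as in [1]–[3], written as a single step.

C2) We obtain both inequalities of [1, Theorem 2], with the same contraction factors, under weaker conditions on the network and the parameters. The mixing constant, the dimension factor and one error term disappear. The coefficient of the initial disagreement is the only one that may be larger than in [1], and we show by example that its value there is too small in general.

### C. Paper Organization and Notations

Section II states the problem and Section III recalls BREDA. Section IV presents the results, and Section V concludes. The proofs are in Appendices A and B.

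Let $\mathcal H$ be the set of honest agents and $h:=|\mathcal H|$. A vector $Y\in\mathbb R^{hD}$ consists of one block in $\mathbb R^D$ per honest agent. We write $\bar Y\in\mathbb R^D$ for the average of the blocks and $Y_d\in\mathbb R^h$ for their $d$-th coordinates. For nonempty $S\subseteq\mathcal H$, $Y_d(S)$ is the average of the entries of $Y_d$ indexed by $S$. The vector $\mathbf 1\otimes y$ stacks $h$ copies of $y$, and $QY:=Y-\mathbf 1\otimes\bar Y$ is the orthogonal projection that centers $Y$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ denotes projection on a closed convex set.

## II. PROBLEM FORMULATION

The network has $N$ agents, and $\mathcal N_i$ is the set of neighbors of agent $i$, excluding $i$. The honest agents aim to solve

$$
\min_{\Theta\in C}\ \frac1h\sum_{i\in\mathcal H}f_i(\theta_i)\qquad\text{s.t.}\quad \bar\Theta\le s, \tag{1}
$$

where $\Theta$ stacks the allocations $\theta_i\in\mathbb R^D$ and $C:=\prod_{i\in\mathcal H}C_i$. For $v>0$, the regularized Lagrangian function is

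$$
\mathcal L_v(\Theta;\lambda):=\frac1h\sum_{i\in\mathcal H}f_i(\theta_i)+\langle\lambda,\bar\Theta-s\rangle+\frac v2\|\Theta\|^2-\frac v2\|\lambda\|^2. \tag{2}
$$

The multiplier ranges over a set $U\subset\mathbb R^D_+$. Under Assumption 1 below, $\mathcal L_v$ is strongly convex and strongly concave on the compact convex set $C\times U$. It therefore has a unique saddle point $(\Theta^*,\lambda^*)$ there. Let $\Lambda^*:=\mathbf 1\otimes\lambda^*$, and let $G(\Theta)$ stack the gradients $\nabla f_i(\theta_i)$.

## III. BYZANTINE-RESILIENT DECENTRALIZED RESOURCE ALLOCATION

Each honest agent $i$ keeps an allocation $\theta_i^k$, a multiplier $\lambda_i^k$ and an estimate $x_i^k$ of $\bar\Theta^k$. It starts from $x_i^0=\theta_i^0\in C_i$ and any $\lambda_i^0$.

At iteration $k$, each honest agent sends $x_i^k$ to its neighbors, while the Byzantine agents send arbitrary vectors, possibly different ones to different neighbors. In each coordinate, agent $i$ discards the $b$ smallest and the $b$ largest received values. It averages the other $|\mathcal N_i|-2b$ values together with its own, and we call the result $a_i^k\in\mathbb R^D$.

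Stack $\lambda_i^k$, $x_i^k$ and $a_i^k$ over $\mathcal H$ as $\Lambda^k$, $X^k$ and $A^k$. The BREDA updates are

$$
\Theta^{k+1}=\Pi_C\Big[\Theta^k-\gamma^k\Big(\alpha G(\Theta^k)+\tfrac1N\Lambda^k+v\Theta^k\Big)\Big], \tag{3}
$$

$$
\Lambda^{k+1}=\Pi_{U^h}\big[\Lambda^k+\gamma^k\big(X^k-\mathbf 1\otimes s-v\Lambda^k\big)\big], \tag{4}
$$

$$
X^{k+1}=A^k+\Theta^{k+1}-\Theta^k. \tag{5}
$$

The theorem of [1] is stated for $\alpha=1/h$, in its Eq. (26), whereas the agent-wise update in its Eq. (18) has $\alpha=1/N$. We allow both values.

Given $\overline\gamma>\underline\gamma>0$ and $\epsilon>1$, let $k_0\ge2$ be the least positive integer with $\overline\gamma/k_0^\epsilon\le\underline\gamma$. The step size is

$$
\gamma^k=\underline\gamma\quad(k<k_0),\qquad \gamma^k=\overline\gamma/k^\epsilon\quad(k\ge k_0). \tag{6}
$$

## IV. CONVERGENCE ANALYSIS

We use two assumptions, implied by Assumptions 1 and 3 of [1], respectively.

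**Assumption 1:** The sets $C_i$ and $U$ are nonempty, compact and convex. Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz on $C_i$.

**Assumption 2:** Each honest agent has at least $2b$ neighbors, of which at most $b$ are Byzantine.

Since the iterates are bounded, error bounds with unspecified constants would say little. We therefore make every constant explicit. Define

$$
m:=\min_{i\in\mathcal H}\big(|\mathcal N_i|-2b+1\big),\qquad P:=\frac hm-1,\qquad \sigma:=\|Q\Theta^0\|,\qquad \Gamma:=\frac{\overline\gamma}{(\epsilon-1)(k_0-1)^{\epsilon-1}}.
$$

Assumption 2 gives $1\le m\le h$, so $P\ge0$. Also define

$$
M:=\sup_k\Big\|\alpha G(\Theta^k)+\tfrac1N\Lambda^k+v\Theta^k\Big\|,\qquad r:=\Big(\alpha-\tfrac1h\Big)G(\Theta^*)+\Big(\tfrac1N-\tfrac1h\Big)\Lambda^*.
$$

By compactness, $M$ has a finite bound that does not depend on the attack. For $\alpha=1/h$, both $M$ and $\|r\|=\sqrt h\,(\frac1h-\frac1N)\|\lambda^*\|$ are the quantities used in [1]. Finally, set

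$$
\begin{aligned}
\Delta_1&:=(1+k_0\sqrt P)\,M,\\
\Delta_2&:=\|r\|+\max\{1,\sqrt P\}\,\sigma,\\
\Delta_3&:=\underline\gamma\Delta_1+\Delta_2+\sqrt P\,M\,\Gamma .
\end{aligned} \tag{7}
$$

**Theorem 1:** Consider the updates (3)–(5) with the step size (6), and define

$$
Z^k:=\big[\|\Theta^k-\Theta^*\|;\ \|\Lambda^k-\Lambda^*\|\big].
$$

Suppose that Assumptions 1 and 2 hold, and that

$$
\eta:=\frac{2v-L-\sqrt{4+L^2}}2>0,\qquad \underline\gamma\,v\le1. \tag{8}
$$

Then $\eta\underline\gamma\in(0,1)$. Whatever the Byzantine agents send, for $0\le k<k_0$ we have

$$
\|Z^{k+1}\|\le(1-\eta\underline\gamma)^{k+1}\|Z^0\|+\frac1\eta\big(\underline\gamma\Delta_1+\Delta_2\big), \tag{9}
$$

and moreover

$$
\limsup_{k\to\infty}\|Z^{k}\|\le\frac{(\epsilon-1)k_0^{\epsilon-1}}{(\epsilon-1)k_0^{\epsilon-1}+\eta\overline\gamma}\,\|Z^{k_0}\|+\frac{\overline\gamma\,\Delta_3}{(\epsilon-1)(k_0-1)^{\epsilon-1}}. \tag{10}
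$$

The proof is in Appendix A. Inequalities (9) and (10) are (31) and (32) of [1], except that the last term of (32), which carries a constant $\Delta_4$, is not needed. The parameter conditions of [1] include $v>1+L$ and $v<1/\underline\gamma+(L-\sqrt{4+L^2})/2$. These two imply (8), and the others are not used. Hence Theorem 1 implies [1, Theorem 2]; Remark 1 covers two conventions that [1] leaves implicit.

The statement in [1] leaves the constants unspecified, but its proof gives the values

$$
\begin{aligned}
\Delta_1'&=\frac{2h\sqrt D\,M}{1-\sqrt u}+k_0\sqrt{DP}\,M,\qquad \Delta_2'=\|r\|+\sqrt D\,\sigma,\\
\Delta_3'&=\Delta_2'+2h\sqrt D\,Mk_0\underline\gamma+\sqrt{DP}\,M\,(k_0\underline\gamma+\Gamma),
\end{aligned} \tag{11}
$$

where $u\in(0,1)$ is a mixing constant determined by the graph and $b$. Each term of (7) is at most its counterpart in (11), except that $\sigma$ has the coefficient $\max\{1,\sqrt P\}$ in place of $\sqrt D$. In particular, $\Delta_j\le\Delta_j'$ for $j=1,2,3$ whenever $\sigma=0$ or $P\le D$.

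The exception is necessary. Equation (59) of [1] drops a term containing $X^0$ because the matrix multiplying it annihilates constant vectors. This is justified when $\sigma=0$, but not in general.

**Proposition 1:** There is an instance satisfying all assumptions and parameter conditions of [1, Theorem 2] in which (9) fails if $\Delta_1,\Delta_2$ are replaced by $\Delta_1',\Delta_2'$.

The proof is in Appendix B and is not needed for Theorem 1. The proposition concerns only the values (11), and does not contradict the statement of [1, Theorem 2].

*Remark 1:* In [1], the saddle point is taken over $C\times\mathbb R_+^D$. Its Eq. (51) tacitly assumes that the multiplier lies in $U$, in which case the two saddle points coincide. Otherwise, let $\delta$ be the distance between the two pairs $[\Theta^*;\Lambda^*]$. By the triangle inequality, (9) and (10) hold for the saddle point of [1] after adding $2\eta\delta$ to $\Delta_2$ and $2\delta/\Gamma$ to $\Delta_3$.

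Likewise, Eq. (66) of [1] assumes $\Theta^0\in C$, as we do. If $\Theta^0\notin C$ and the Lipschitz bound extends to $\theta_i^0$, our proof holds after adding $\operatorname{dist}(\Theta^0,C)/\underline\gamma$ to $M$, since $M$ enters only through (17) below.

## V. CONCLUSION

Under Assumptions 1 and 2 and condition (8), the error bounds for BREDA follow from a counting argument for CTM and a contraction estimate. Connectivity plays no role because the bounds do not assert consensus. They only require that the tracking error not grow faster than the distance traveled by the allocations, and summable step sizes keep that distance finite.

## APPENDIX A
## PROOF OF THEOREM 1

Let $E^k:=X^k-\mathbf 1\otimes\bar\Theta^k$ be the tracking error. We bound the output of CTM, then $\|E^k\|$, and then $\|Z^{k+1}\|$.

**Step 1: Bound the output of CTM.**

We claim that for every honest agent $i$ and coordinate $d$, there are sets $S^-,S^+\subseteq\mathcal H$, each of size at least $m$, such that

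$$
X_d^k(S^-)\le[a_i^k]_d\le X_d^k(S^+). \tag{12}
$$

Put $p:=|\mathcal N_i|-2b$. After the $b$ smallest received values are discarded, $p+b$ values remain, and at least $p$ of them come from honest neighbors. Choose $p$ such neighbors. The values that CTM keeps are the $p$ smallest of these $p+b$ values, so their sum is at most the sum over the chosen neighbors. Adding agent $i$ to the chosen neighbors gives $S^+$, of size $p+1\ge m$. The lower bound is symmetric.

**Step 2: Bound $\|E^k\|$.**

For $Y\in\mathbb R^{hD}$, define

$$
\nu(Y):=\Big(h\sum_{d=1}^D\ \max_{S\subseteq\mathcal H,\ |S|\ge m}Y_d(S)^2\Big)^{1/2}. \tag{13}
$$

This is the Euclidean norm of a vector of seminorms, so it satisfies the triangle inequality.

Let $\mathbf 1_S\in\mathbb R^h$ be the indicator vector of $S$. Then $(QY)_d(S)$ is the inner product of $Y_d$ with $\mathbf 1_S/|S|-\mathbf 1/h$. When $|S|\ge m$, this vector has squared norm $1/|S|-1/h\le P/h$. The Cauchy–Schwarz inequality gives

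$$
\nu(QY)\le\sqrt P\,\|Y\|. \tag{14}
$$

Set $T^k:=A^k-\mathbf 1\otimes\bar\Theta^k$. Subtracting $[\bar\Theta^k]_d$ from (12) shows that every entry of $T_d^k$, and hence every average of its entries, has absolute value at most $\max_{|S|\ge m}|E_d^k(S)|$. Therefore

$$
\|T^k\|\le\nu(E^k)\qquad\text{and}\qquad\nu(T^k)\le\nu(E^k). \tag{15}
$$

The initialization and (5) give

$$
E^0=Q\Theta^0,\qquad E^{k+1}=T^k+Q(\Theta^{k+1}-\Theta^k). \tag{16}
$$

Since $\Theta^k\in C$ and projection is non-expansive, (3) gives

$$
\|\Theta^{k+1}-\Theta^k\|\le\gamma^kM. \tag{17}
$$

Applying $\nu$ and $\|\cdot\|$ in turn to (16), and using (14), (15) and (17), we obtain

$$
\nu(E^{k+1})\le\nu(E^k)+\sqrt P\,\gamma^kM,\qquad \|E^{k+1}\|\le\nu(E^k)+\gamma^kM.
$$

Also $\|E^0\|=\sigma$, and $\nu(E^0)=\nu(QE^0)\le\sqrt P\,\sigma$ by (14). Summing the first inequality and inserting the result into the second yields, for all $k\ge0$,

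$$
\|E^k\|\le\max\{1,\sqrt P\}\,\sigma+\underline\gamma M+\sqrt P\,M\sum_{j<k}\gamma^j. \tag{18}
$$

**Step 3: Bound $\|Z^{k+1}\|$.**

Write $w:=[\Theta;\Lambda]$ and $w^*:=[\Theta^*;\Lambda^*]$, so that $\|Z^k\|=\|w^k-w^*\|$. Define

$$
F(w):=\Big[\alpha G(\Theta)+\tfrac1N\Lambda;\ \ \mathbf 1\otimes(s-\bar\Theta)\Big].
$$

With $W:=C\times U^h$, the updates (3), (4) and the optimality conditions of the saddle point read

$$
\begin{aligned}
w^{k+1}&=\Pi_W\big[(1-\gamma^kv)\,w^k-\gamma^kF(w^k)+\gamma^k[0;E^k]\big],\\
w^*&=\Pi_W\big[(1-\gamma^kv)\,w^*-\gamma^kF(w^*)+\gamma^k[r;0]\big].
\end{aligned} \tag{19}
$$

The two blocks of $F(w^k)-F(w^*)$ have norms at most $L\|\Theta^k-\Theta^*\|+\|\Lambda^k-\Lambda^*\|$ and $\|\Theta^k-\Theta^*\|$, respectively. Hence

$$
\|F(w^k)-F(w^*)\|\le\left\|\begin{bmatrix}L&1\\1&0\end{bmatrix}Z^k\right\|\le\frac{L+\sqrt{4+L^2}}2\,\|Z^k\|=(v-\eta)\|Z^k\|.
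$$

By (8), $0<\eta\gamma^k<v\gamma^k\le1$. Subtracting the two lines of (19) and using non-expansiveness, we get

$$
\|Z^{k+1}\|\le(1-\eta\gamma^k)\|Z^k\|+\gamma^k\big(\|r\|+\|E^k\|\big). \tag{20}
$$

**Step 4: Reach conclusion.**

Suppose that $\|r\|+\|E^k\|\le c$ for $\ell\le k<n$. For these $k$, (20) gives $\|Z^{k+1}\|-c/\eta\le(1-\eta\gamma^k)(\|Z^k\|-c/\eta)$. Thus

$$
\|Z^n\|\le q\,\|Z^\ell\|+\frac{1-q}\eta\,c,\qquad q:=\prod_{k=\ell}^{n-1}(1-\eta\gamma^k). \tag{21}
$$

For $\ell=0$ and $n\le k_0$, (18) allows $c=\underline\gamma\Delta_1+\Delta_2$. This proves (9).

For the second stage, comparison with integrals gives

$$
\frac{\overline\gamma}{(\epsilon-1)k_0^{\epsilon-1}}\le\sum_{k\ge k_0}\gamma^k\le\Gamma. \tag{22}
$$

Hence (18) allows $c=\Delta_3$ for all $k$. Take $\ell=k_0$ and $t:=\sum_{k=k_0}^{n-1}\gamma^k$. Since $1-\eta t\le q\le e^{-\eta t}\le1/(1+\eta t)$, (21) implies

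$$
\|Z^n\|\le\frac{\|Z^{k_0}\|}{1+\eta t}+t\,\Delta_3 .
$$

Letting $n\to\infty$ and using (22) proves (10). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

Take a star with $N=h=400$ honest agents, $b=0$, $D=1$ and $\alpha=1/h$. Let $\theta_i^0$ be $1$ at the center and $0$ at the leaves. Set

$$
C_i=\{\theta_i^0\},\quad f_i(\theta)=-2h\theta_i^0\theta,\quad s=1/h,\quad U=[0,1],\quad\Lambda^0=0,\quad v=2.
$$

Then $L=0$, $\eta=1$, $P=h/2-1$, $r=0$ and $\sigma<1$. The saddle point is $(\Theta^0,0)$, so $Z^0=0$. Since $\Theta^k=\Theta^0$ and $\alpha G(\Theta^0)+v\Theta^0=0$, we have $M=\sup_k\|\Lambda^k\|/h\le1/\sqrt h$.

For an integer $n\ge3$, choose $\epsilon=2$, $\underline\gamma=1/(2n)$ and $\overline\gamma=n/2$, so that $k_0=n$. The star satisfies Assumption 3 of [1]. With our values, the parameter conditions listed at the end of [1, Appendix B] reduce to $n>2$ and $(1+1/n)^2\le2/(1+\sqrt u)$. Both hold for large $n$, because $u$ does not depend on $n$.

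With the constants (11), the right-hand side of (9) is at most

$$
\frac{\sqrt h}{n(1-\sqrt u)}+\frac1{2\sqrt2}+1,
$$

which is below $1.4$ for large $n$.

On the other hand, (5) is now plain averaging over closed neighborhoods. Thus $x_i^1$ equals $1/h$ at the center and $1/2$ at the leaves, and $x_i^k\in[1/4,1]$ for all $i$ and all $k\ge2$. For $2\le k<n$ the projection in (4) is therefore inactive, and

$$
\lambda_i^{k+1}\ge\Big(1-\frac1n\Big)\lambda_i^k+\frac1{2n}\Big(\frac14-\frac1h\Big).
$$

Since $\lambda_i^2\ge0$, it follows that

$$
\|Z^n\|\ge\frac{\sqrt h}2\Big(\frac14-\frac1h\Big)\Big(1-\Big(1-\frac1n\Big)^{n-2}\Big).
$$

As $n\to\infty$, the right-hand side tends to $2.475\,(1-e^{-1})>1.5$. Hence (9) with the constants (11) fails at $k=n-1$ for large $n$. ∎
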